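# MINIMAX ESTIMATION OF INDIVIDUAL INEQUALITY WITH AGGREGATED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well inequality among individuals can be estimated from the totals of $n$ families of each of finitely many sizes, all at least two. Each individual value is the sum of a family component and an independent idiosyncratic component with an arbitrary distribution on $[0,1]$.

Without a family component, the minimax rate for Gini's mean difference is $n^{-1/2}$ if the smallest size $r_1$ is two, and $n^{-1/r_1}/\ln n$ otherwise. Every rank-dependent index with a weight of bounded variation, other than a combination of the mean and the mean difference, has the slower rate $n^{-1/(2r_*)}/\ln n$. Here $r_*\le\infty$ is the first size at which the sizes have no common divisor. The same worst-case rates hold for a known ordinary smooth family component with scale in $[0,1]$.

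Two further results require that the law of the family component be known or that there be at least two sizes. Over normal components with variance at most one, the minimax exponent for the mean difference is $1/r_1^2$. Over arbitrary components on $[0,1]$, every index in our class except the multiples of the mean has rate $1/\ln n$.

**Keywords:** Aggregated data; characteristic function; Gini coefficient; Lorenz curve; minimax lower bound.

**JEL Nos.:** C13, C14, D31.

## 1 INTRODUCTION

Surveys usually record consumption by household, whereas measures of inequality are meant to describe individuals. Assigning each person the household average understates inequality; see Haddad and Kanbur (1990). Linton and Whang (2002) showed that the individual distribution can be recovered from family totals in an error components model, by taking a root of the characteristic function. They require that function to have no zeros and a specified rate of decay, and their convergence rates can be very slow.

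Later work has sharpened the theory for independent family members. Meister (2007) obtained optimal rates for the density, and Delaigle and Zhou (2015) treated regression in group testing. Duval and Kappus (2017) considered groups of size $r$ and characteristic functions whose modulus lies between envelopes of order $|t|^{-b}$ and $|t|^{-\beta}$, $\beta>1$. They found the minimax integrated squared error to be $n^{-(2\beta-1)/(2rb)}$ up to logarithms. This exponent tends to zero as the lower envelope is relaxed.

We ask what can be estimated, and how fast, when the idiosyncratic component is bounded and *no* condition is placed on its characteristic function. We consider the rank-dependent indices $\int_0^1J(u)F^{-1}(u)\,du$ of Mehran (1976), with $J$ of bounded variation. Affine weights $J$ give combinations of the mean and Gini's mean difference. Non-affine weights give, for example, the ordinates of the generalized Lorenz curve. The minimax rates under absolute error are as follows.

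| Family component | Gini's mean difference | Each non-affine $J$ |
|---|---|---|
| None, or known with algebraic decay | $n^{-1/2}$ if $r_1=2$; $\ n^{-1/r_1}/\ln n$ if $r_1\ge3$ | $n^{-1/(2r_*)}/\ln n$ |
| Normal | $n^{-1/r_1^2+o(1)}$ | not determined here |
| Arbitrary on $[0,1]$ | $1/\ln n$ | $1/\ln n$ |

In the first two rows the worst case is also taken over a scale parameter in $[0,1]$. The last two rows require a known law for the family component or at least two sizes.

For example, suppose that we observe families of sizes two and three, with independent members. Each interior ordinate of the generalized Lorenz curve then has rate $n^{-1/6}/\ln n$. The area under the curve has rate $n^{-1/2}$. If only couples are observed, the ordinates have rate $1/\ln n$, and the area still has rate $n^{-1/2}$.

Several ingredients come from earlier work. Meister (2007) used a power of the modulus of the empirical characteristic function for densities with a positive Fourier transform. An error bound of order $n^{-1/r}$ per frequency appears in that setting; see also Duval and Kappus (2017). Our lower bounds start from the classical non-uniqueness examples for characteristic functions that vanish on intervals (Feller, 1971, Section XV.2). Meister (2007) gave a non-identification example for grouped data. Our contribution is the exact rates, the effect of the family component, and the proof that every non-affine weight is subject to the slower rate.

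Section 2 sets out the model and the estimators, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix. We write $\Longrightarrow$ for convergence in distribution, and $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity for large $n$.

## 2 MODEL SPECIFICATION AND ESTIMATION

We use the model of Linton and Whang (2002). Member $j$ of family $i$ has the value

$$X_{ij}=X_{0ij}+\varepsilon_i .$$

The $X_{0ij}$ are copies of $X_0$, the $\varepsilon_i$ are copies of $\varepsilon$, and all these variables are independent. The family sizes $2\le r_1<\dots<r_R$ are fixed. For each size $r$ we observe $n$ independent copies $S_{r1},\dots,S_{rn}$ of the total

$$S_r=X_{01}+\dots+X_{0r}+r\varepsilon .$$

Families of size one are excluded, since they reveal the individual distribution directly. Let $\phi_0,\phi_\varepsilon,\phi_X,\phi_r$ be the characteristic functions of $X_0$, $\varepsilon$, $X=X_0+\varepsilon$ and $S_r$. Then

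$$\phi_X(t)=\phi_0(t)\phi_\varepsilon(t),\qquad \phi_r(t)=\phi_0(t)^r\phi_\varepsilon(rt).\tag{1}$$

Define $r_*$ to be the smallest size $r_j$ with $\gcd(r_1,\dots,r_j)=1$. If there is none, put $r_*=\infty$ and $n^{-1/(2r_*)}=1$. Note that $r_*>r_1$.

Let $F_X$ be the distribution function of $X$. The objects of interest are $T_J(F_X)$, where

$$T_J(F)=\int_0^1J(u)F^{-1}(u)\,du,$$

and $J$ has bounded variation on $[0,1]$. We write $\|J\|$ for the sum of $\sup|J|$ and the total variation. The words "affine" and "constant" are understood up to null sets.

The weight $J=1$ gives the mean $\mu$, and $J=1_{[0,u]}$ gives the generalized Lorenz ordinate at $u$. The weight $J(u)=4u-2$ gives the mean difference $\Delta=E|X-X'|$, where $X'$ is an independent copy of $X$. The Gini coefficient is $\Delta/(2\mu)$.

The classical identity $|x|=(2/\pi)\int_0^\infty(1-\cos tx)t^{-2}dt$, used for example by von Bahr and Esseen (1965), yields

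$$\Delta=\frac2\pi\int_0^\infty\frac{1-|\phi_X(t)|^2}{t^2}\,dt.\tag{2}$$

Only the modulus of $\phi_X$ enters, so no branch of a root has to be chosen. Suppose for now that $\phi_\varepsilon$ is known and has no zeros. Put

$$\widehat\phi_r(t)=\frac1n\sum_{j=1}^ne^{itS_{rj}},\qquad v_r(t)=\frac{\phi_\varepsilon(t)^r}{\phi_\varepsilon(rt)},\qquad \widehat\psi_r=v_r\widehat\phi_r .$$

By (1), $\widehat\psi_r$ is unbiased for $\phi_X^r$. We estimate $\Delta$ by

$$\widehat\Delta=\frac2\pi\int_0^\infty\frac{1-|\widehat\psi_{r_1}(t)|^{2/r_1}}{t^2}\,dt,\tag{3}$$

which involves no bandwidth.

### 2.1 Estimation of General Indices

For general $J$ we evaluate $T_J$ at one of two minimum distance estimators.

The first applies when $r_*<\infty$. For each $t$, let $\widehat\phi_X(t)$ minimize $\max_{r\le r_*}|z^r-\widehat\psi_r(t)|$ over $|z|\le1$, where $r$ runs over the observed sizes. Among the distributions $G$ of $X$ allowed by the model, let $\widehat F_1$ minimize

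$$\int_{1/n}^\infty|\phi_G(t)-\widehat\phi_X(t)|\,t^{-2}dt .$$

The second does not require $\phi_\varepsilon$ to be known. Choose laws of $X_0$ and $\varepsilon$ allowed by the model whose implied characteristic functions $\phi_r^*$ minimize

$$\max_r\ \sup_{|t|\le\ln n}|\phi_r^*(t)-\widehat\phi_r(t)|,$$

and let $\widehat F_2$ be the implied distribution of $X$. If the law of $\varepsilon$ is known, it is held fixed.

In both cases it suffices to come within $1/n$ of the infimum. Searching over a countable weakly dense set of laws, and breaking ties for $\widehat\phi_X(t)$ lexicographically, makes the estimators measurable.

## 3 ASYMPTOTIC PROPERTIES

We impose a single condition on the idiosyncratic component.

**Assumption A:** $X_0$ takes values in $[0,1]$.

We consider three classes of family components. In each, the minimax risk is

$$\mathcal M_n(T)=\inf_{\widetilde T}\ \sup E\,|\widetilde T-T(F_X)| .$$

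The supremum is over all laws of $X_0$ and $\varepsilon$ allowed by the assumptions. When the law of $\varepsilon$ is said to be known, $\widetilde T$ may depend on it.

### 3.1 Case I: A Known Family Component with Algebraic Decay

**Assumption B:**

(i) $\varepsilon=\sigma\xi$ with $\sigma\in[0,1]$, and the law of $\varepsilon$ is known.

(ii) $\xi$ has a fixed law with $E\xi^4<\infty$. For some $\beta\ge0$, the function $(1+|t|)^\beta|\phi_\xi(t)|$ is bounded away from zero and infinity.

**Remark.** This covers gamma and Laplace components. The value $\sigma=0$ gives independent family members. Part (i) is Linton and Whang's Assumption E1 with no estimation error.

**Theorem 1** *Suppose Assumptions A and B hold.*

*(a) We have*
$$\mathcal M_n(\Delta)\asymp\begin{cases}n^{-1/2},&r_1=2,\\ n^{-1/r_1}/\ln n,&r_1\ge3,\end{cases}$$
*and $\widehat\Delta$ attains this rate.*

*(b) For every non-affine $J$ of bounded variation,*
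$$\mathcal M_n(T_J)\asymp n^{-1/(2r_*)}/\ln n .$$
*Let $\widehat F=\widehat F_1$ if $r_*<\infty$ and $\widehat F=\widehat F_2$ otherwise. Then $E\sup_{\|J\|\le1}|T_J(\widehat F)-T_J(F_X)|$ is at most of this order, uniformly over the model.*

*The lower bounds in (a) and (b) hold already in the submodel $\sigma=0$.*

**Remarks.** 1. Excluding zeros of the characteristic function, as in Linton and Whang's Assumption A(ii), does not by itself improve these rates. For a nondegenerate law on $[0,1]$, the function $\operatorname{Im}\phi$ is analytic and not identically zero, so $\phi$ takes only countably many real values. Hence $(1-s)\phi+s$ has no real zeros for all but countably many $s\in(0,1)$. Taking $s\le n^{-2}$ leaves our lower bounds intact.

2. The logarithmic gain in (a) comes from nonnegativity: the characteristic function of a nonnegative variable cannot be very small on a large set. No polynomial approximation is needed to obtain the gain, in contrast to the nonsmooth functional of Cai and Low (2011).

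3. The upper bound in (a), the upper bound in (b) for $r_*<\infty$, and Theorem 3 below use only $X_0\ge0$ and $EX_0^4\le1$.

Without a support restriction, the distinction between the two kinds of index becomes one of identification.

**Theorem 2** *Suppose $\varepsilon=0$ and $r_*=\infty$, as happens with a single family size. Let $X_0$ have any distribution on $\mathbb R$ with a finite mean, and let $J$ have bounded variation. Then the distributions of the totals determine $T_J(F_X)$ throughout this class if and only if $J$ is affine.*

When couples are observed, standard inference on $\Delta$ is available. Define

$$\zeta(x)=\frac2\pi\int_0^\infty|v_2(t)|\left\{1-\operatorname{Re}\frac{e^{itx}\,\overline{\phi_2(t)}}{|\phi_2(t)|}\right\}\frac{dt}{t^2},\qquad V=\operatorname{var}\zeta(S_2).$$

Let $\widehat\zeta$ be the same function with $\widehat\phi_2$ in place of $\phi_2$, and let $\widehat V$ be the sample variance of the $\widehat\zeta(S_{2j})$.

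**Theorem 3** *Under Assumptions A and B with $r_1=2$, uniformly over the model,*
$$E\left|\sqrt n(\widehat\Delta-\Delta)-\frac1{\sqrt n}\sum_{j=1}^n\{\zeta(S_{2j})-E\zeta(S_2)\}\right|=O\!\left(\frac1{\ln n}\right).$$
*Moreover $V<\infty$, and at every fixed distribution with $V>0$,*
$$\sqrt n(\widehat\Delta-\Delta)/\widehat V^{1/2}\Longrightarrow N(0,1).$$

### 3.2 Case II: A Normal Family Component

**Assumption C:** $\varepsilon\sim N(0,\theta)$ with $\theta\in[0,1]$. Either $\theta$ is known or $R\ge2$.

The function $v_r$ is now unbounded, so we truncate. With $r=r_1$, let

$$\widehat A_\theta(t)=\min\left\{e^{-\theta t^2},\ e^{(r-1)\theta t^2}|\widehat\phi_r(t)|^{2/r}\right\},\qquad \widetilde\Delta=\frac2\pi\int_0^\infty\frac{1-\widehat A_{\widehat\theta}(t)}{t^2}\,dt .$$

If $\theta$ is known, take $\widehat\theta=\theta$. Otherwise solve $\operatorname{var}(S_r)/r=\operatorname{var}(X_0)+r\theta$, $r=r_1,r_2$, using sample variances, and project the solution for $\theta$ onto $[0,1]$.

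**Theorem 4** *Under Assumptions A and C, for every $a>1/r_1^2$ there are $c,C>0$ such that, for large $n$,*
$$c\,n^{-a}\le\mathcal M_n(\Delta)\le C\,n^{-1/r_1^2}.$$
*The upper bound is attained by $\widetilde\Delta$.*

**Remark.** For couples the exponent falls from $1/2$ to $1/4$, even if $\theta$ is known. The lower bound uses variances that tend to zero like a power of $1/\ln n$.

### 3.3 Case III: An Unrestricted Family Component

**Assumption D:** $\varepsilon$ takes values in $[0,1]$. Either its law is known or $R\ge2$.

**Theorem 5** *Under Assumptions A and D, for every nonconstant $J$ of bounded variation,*
$$\mathcal M_n(T_J)\asymp1/\ln n,$$
*and $T_J(\widehat F_2)$ attains this rate.*

**Remark.** The mean difference loses its special position here. Neither knowledge of $\phi_\varepsilon$ nor any finite number of additional sizes above one improves the rate.

## 4 CONCLUSIONS AND EXTENSIONS

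In Case I, Gini's mean difference can be estimated from family totals at a polynomial rate without any condition on the idiosyncratic characteristic function. For couples the rate is parametric. Every non-affine rank-dependent index is strictly harder. Theorem 5 shows that some restriction on the family component is necessary for this advantage.

We have not determined the logarithmic factor in Theorem 4, or the rates for non-affine weights in Case II. Our lower bounds are worst-case statements, and faster rates may hold at a particular distribution or a fixed nonzero scale.

## REFERENCES

Cai, T.T. and M.G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* 39, 1012-1041.

Delaigle, A. and W.-X. Zhou (2015). Nonparametric and parametric estimators of prevalence from group testing data with aggregated covariates. *Journal of the American Statistical Association* 110, 1785-1796.

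Duval, C. and J. Kappus (2017). Nonparametric adaptive estimation for grouped data. *Journal of Statistical Planning and Inference* 182, 12-28. arXiv:1606.01117.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley: New York.

Haddad, L. and R. Kanbur (1990). How serious is the neglect of intra-household inequality? *The Economic Journal* 100, 866-881.

Koosis, P. (1988). *The Logarithmic Integral I.* Cambridge University Press.

Linton, O. and Y.-J. Whang (2002). Nonparametric estimation with aggregated data. *Econometric Theory* 18, 420-468. Assumption labels refer to STICERD Discussion Paper EM/00/397 (2000).

Mehran, F. (1976). Linear measures of income inequality. *Econometrica* 44, 805-809.

Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. *Statistics and Probability Letters* 77, 1091-1097.

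Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer: New York.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics* 36, 299-303.

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change between appearances and do not depend on $n$. In the upper bounds they are uniform over the model. Throughout, $n$ is large. We write $\mathcal Fg(t)=\int e^{itx}g(x)dx$. The *spectrum* of $g$ is the support of $\mathcal Fg$ in the sense of tempered distributions.

For distribution functions $F,G$ with finite means,

$$T_J(G)-T_J(F)=-\int_0^1\!\!\int J\big(F(x)+s\{G(x)-F(x)\}\big)\{G(x)-F(x)\}\,dx\,ds.\tag{4}$$

Indeed, $G^{-1}(u)-F^{-1}(u)=\int[1\{G(x)<u\}-1\{F(x)<u\}]dx$. By Fubini's theorem the left side of (4) is therefore $-\int\int_{F(x)}^{G(x)}J(u)\,du\,dx$.

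Lemmas 6–9 are used for the upper bounds, and Lemmas 10 and 11 for the lower bounds.

**Lemma 6** *If $F$ and $G$ have second moments at most $B$, then for every $a>0$,*
$$|T_J(F)-T_J(G)|\le C\|J\|\left(Ba+\int_a^\infty|\phi_F(t)-\phi_G(t)|\,t^{-2}dt\right).$$

**Proof of Lemma 6.** For each $s$, the function $J(F+s(G-F))$ equals $b+\nu((-\infty,x])$ almost everywhere, where $\nu$ is a signed measure and $|b|+|\nu|(\mathbb R)\le\|J\|$. By (4), it suffices to bound $\int_y^\infty(G-F)dx$ uniformly in $y$.

Let $d=\phi_F-\phi_G$, let $m$ be the mean of $F$ minus that of $G$, and let $I$ be the integral in the statement. From $x_+=(x+|x|)/2$ we get

$$\int_y^\infty(G-F)\,dx=\int(x-y)_+\,d(F-G)(x)=\frac m2-\frac1\pi\int_0^\infty\operatorname{Re}\{e^{-ity}d(t)\}\,t^{-2}dt .$$

We have $|d(t)-itm|\le Bt^2$. Dividing by $t^2$ and integrating over $[a,2a]$ gives $|m|\ln2\le I+Ba$. In the last integral of the display, the range $(0,a)$ contributes at most

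$$Ba+|m|\left|\int_0^a\frac{\sin ty}{t}dt\right|\le Ba+2|m|.$$

The remaining range contributes at most $I$. ■

In all three cases the variances are uniformly bounded. There is thus a fixed $t_0>0$ such that $|\phi_X|$ and every $|\phi_r|$ are at least $1/2$ on $[0,t_0]$.

**Lemma 7** *Under Assumptions A and B, $\phi_X\ne0$ almost everywhere. For fixed $\kappa>0$, the set $\mathcal Z_\kappa=\{t>0:|\phi_X(t)|<n^{-\kappa}\}$ satisfies*
$$\int_{\mathcal Z_\kappa}t^{-2}dt\le C/\ln n .$$

**Proof of Lemma 7.** If $g$ is bounded and analytic in the upper half-plane and continuous up to the boundary, then

$$\ln|g(i)|\le\frac1\pi\int\frac{\ln|g(t)|}{1+t^2}\,dt;$$

see Koosis (1988, Chapter III). Since $X_0\ge0$, this applies to $\phi_0$. By Jensen's inequality, $\phi_0(i)=Ee^{-X_0}\ge e^{-1}$. Assumption B gives $\ln(1/|\phi_\varepsilon(t)|)\le C+\beta\ln(1+|t|)$. Hence

$$\int\frac{\ln(1/|\phi_X(t)|)}{1+t^2}\,dt\le C .$$

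The numerator is nonnegative, and it exceeds $\kappa\ln n$ on $\mathcal Z_\kappa\subset(t_0,\infty)$. ■

**Lemma 8** *Let $k=r_*<\infty$, let $|y|,|z|\le1$, and put $D=\max_{r\le k}|z^r-y^r|$, the maximum being over observed sizes. Then*
$$|z-y|\le C\min\{D^{1/k},\,D|y|^{1-k}\}.$$

**Proof of Lemma 8.** Choose integers $m_r$ with $\sum_{r\le k}m_rr=1$. If $|y|^k>2D$, then $|(z/y)^r-1|\le D|y|^{-k}<1/2$ for each $r\le k$. Since $z/y=\prod_r\{(z/y)^r\}^{m_r}$, it follows that $|z-y|\le CD|y|^{1-k}\le CD^{1/k}$.

If $|y|^k\le2D$, then $|z|^k\le3D$. Thus $|z-y|\le CD^{1/k}$, which is at most $CD|y|^{1-k}$ when $y\neq0$. ■

Call a sequence of functions *small* on the real or imaginary axis if, for some $c>0$ and all large $n$, it is bounded by $n^{-c}$ at the points of that axis with $|z|\le c\ln n$. Both $c$ and the threshold for $n$ must be uniform over the model. Smallness is preserved by finite sums, fixed dilations, and multiplication by $Ce^{C|z|}$ or by a power of $\ln n$.

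**Lemma 9** *Let $g_n$ be the difference of the moment generating functions of two laws on a fixed interval $[0,B]$. If $g_n$ is small on one axis, then $g_n$, $g_n'$ and $g_n''$ are small on both.*

**Proof of Lemma 9.** We use the two-constants theorem (Ransford, 1995, Section 4.3). If an analytic function is bounded by $M$ on a domain and by $m\le M$ on a boundary arc, then it is bounded by $m^\alpha M^{1-\alpha}$ wherever the arc has harmonic measure at least $\alpha$.

Take $a\le c$. On the disc $|z|\le a\ln n$ we have $|g_n|\le2n^{aB}$, and on one diameter $|g_n|\le n^{-c}$. In either half-disc, the harmonic measure of that diameter is at least an absolute constant $\alpha>0$ at points with $|z|\le(a/2)\ln n$. At these points $|g_n|\le2n^{aB-\alpha c}$. Choose $a$ with $aB<\alpha c$, and apply Cauchy's estimates on a smaller disc. ■

For the lower bounds, let $\mathcal B$ be the class of probability densities $p$ with spectrum in $[-1,1]$ such that $(1+x^2)p(x)$ is bounded away from zero and infinity. One member is

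$$p(x)=\frac1{2\pi}\left\{\frac{1-\cos x}{x^2}+\frac{1+\cos x}{(x-\pi)^2}\right\}.$$

We may take $J$ right-continuous on $(0,1)$. For a distribution function $P$ with a smooth positive density, define the continuous function

$$\Gamma_P(t)=\int_{(0,1)}\exp\{itP^{-1}(u)\}\,dJ(u).$$

It is the Fourier transform of the distributional derivative of $J(P(x))$. Let $h$ be a Schwartz function with compact spectrum in $(0,\infty)$, and put $H(x)=\int_{-\infty}^xh$. Then $H$ is also a Schwartz function, and Parseval's formula gives

$$\int J(P)H\,dx=\frac1{2\pi}\int\overline{\Gamma_P(t)}\,\mathcal Fh(t)\,t^{-2}dt.\tag{5}$$

The next lemma is the step that singles out the Gini weight.

**Lemma 10** *If $J$ is not affine, there exist $p\in\mathcal B$, with distribution function $P$, and $\tau>1$ such that $\Gamma_P(\tau)\ne0$.*

**Proof of Lemma 10.** Suppose not. For every $p\in\mathcal B$, the bounded real function $J(P)$ then has spectrum in $[-1,1]$. It equals $J(P)*K$ almost everywhere, where $K$ is a fixed Schwartz function with $\mathcal FK=1$ near $[-1,1]$. Since $P$ is a smooth diffeomorphism onto $(0,1)$, we may take $J$ to be smooth on $(0,1)$. Furthermore,

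$$|J'(P(x))|\,p(x)\le\|J\|\int|K'|\qquad\text{for all }x\text{ and all }p\in\mathcal B.\tag{6}$$

Fix $p\in\mathcal B$. Let $G$ be a real Schwartz function with spectrum in $[-1,1]$. For small $|s|$, the function $p+sG'$ belongs to $\mathcal B$, is at least $p/2$, and has distribution function $P+sG$. Therefore $\int J(P+sG)W\,dx=0$ for every Schwartz function $W$ whose spectrum is compact and disjoint from $[-1,1]$.

By (6), the derivative of the integrand in $s$ is dominated by $C|GW|/p$, which is integrable. Differentiating at $s=0$ gives

$$\int J'(P)\,G\,W\,dx=0.\tag{7}$$

By linearity, (7) also holds for complex $G$.

Let $g$ be a real Schwartz function with spectrum in $[-1,1]$ and $g(0)=1$. For $0<b<1$ and $t>2b$, the functions

$$G(x)=e^{-i(1-b)x}g(bx),\qquad W(x)=e^{i(1-b+t)x}g(bx)$$

are admissible in (7), and $GW=e^{itx}g(bx)^2$. Thus the real function $J'(P(x))g(bx)^2$ has spectrum in $[-2b,2b]$.

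By (6), $J'(P(x))=O(1+x^2)$. Letting $b\to0$ shows that $J'(P)$ has spectrum in $\{0\}$, so it is a polynomial. But $\int|J'(P)|p\,dx=\int_0^1|J'|\,du<\infty$, and $p\ge c/(1+x^2)$. The polynomial must be constant. Hence $J$ is affine, a contradiction. ■

We now construct the alternatives. Fix $p\in\mathcal B$, $\tau>1$ and $0<\eta\le\min\{1,(\tau-1)/6\}$. Call $h$ *admissible* if it is a nonzero complex Schwartz function with spectrum in $[\tau-\eta,\tau+\eta]$ and $|h|\le p$. The last condition can always be met by multiplying $h$ by a small constant. For even $N$, put

$$w_N(x)=\left\{\frac{\sin(\eta x/N)}{\eta x/N}\right\}^N,\qquad p_N=\frac{pw_N}{\int pw_N},\qquad h_N=\frac{hw_N}{\int pw_N}.$$

The function $w_N$ has spectrum in $[-\eta,\eta]$, takes values in $[0,1]$, and tends to one pointwise. So $p_N$ has spectrum in $[-1-\eta,1+\eta]$, and $h_N$ has spectrum in $[\tau-2\eta,\tau+2\eta]$.

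By dominated convergence, $p_N\to p$ and $h_N\to h$ in $L^1$. Since $\int h_N=\int h=0$, the primitives $H_N(x)=\int_{-\infty}^xh_N$ satisfy

$$\int|H_N-H|\,dx\le\int|x|\,|h_N-h|\,dx\to0.\tag{8}$$

For complex $|z|\le1$, the function

$$f_z=p_N+\operatorname{Re}(zh_N)$$

is a probability density. Let $F_z$ be its distribution function. The spectra of $p_N$, $h_N$ and $\overline{h_N}$ are disjoint, so

$$f_z^{*r}=p_N^{*r}+2^{1-r}\operatorname{Re}(z^rh_N^{*r}).\tag{9}$$

Because $|h_N^{*r}|\le p_N^{*r}$, the chi-squared divergence satisfies

$$\chi^2(f_z^{*r},f_0^{*r})\le|z|^{2r}.\tag{10}$$

The last lemma transfers such alternatives to the unit interval and applies Le Cam's two-point method (Tsybakov, 2009, Chapter 2).

**Lemma 11** *Let $N\ge2\ln n$ be even. For each $n$, consider two models on the real line with the same law of $\varepsilon$. Suppose that:*

*(i) away from the origin, both laws of $X_0$ have densities bounded by $Cw_N(x)/(1+x^2)$;*

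*(ii) $\varepsilon$ is zero (Case I), is centered normal with variance at most $N^2$ (Case II), or satisfies the bound in (i) (Case III);*

*(iii) the two laws of the whole sample are within total variation distance $1/2$;*

*(iv) the two values of $T_J(F_X)$ differ by $\gamma_n\ge1/n$.*

*Then $\mathcal M_n(T_J)\ge c\gamma_n/N$ in the corresponding case, even if the law of $\varepsilon$ is known.*

**Proof of Lemma 11.** Let $L=3N/\eta$. Since $w_N(x)\le(N/(\eta|x|))^N$, a variable $Z$ satisfying the bound in (i) has

$$\Pr(|Z|>L)+E(|Z|-L)_+\le C3^{-N}\le Cn^{-2}.$$

Project each $X_{0ij}$, and in Case III each $\varepsilon_i$, onto $[-L,L]$. This changes the law of the sample by $O(1/n)$ in total variation. It changes $T_J$ by $O(n^{-2})$, because (4) bounds the change by $\|J\|$ times the mean absolute displacement.

Next shift the projected variables by $L$, and divide all variables by $2L$. The resulting models satisfy the assumptions of the relevant case. The totals undergo the same affine maps in both models, and the difference between the indices is divided by $2L$.

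Finally, for any estimator and any two models, the sum of the two absolute risks is at least the difference between the parameters times one minus the total variation distance. ■

**Proof of Theorem 1.** *Upper bound in (a).* Let $D_r(t)=|\widehat\phi_r(t)-\phi_r(t)|$. Then

$$ED_r(t)^2=\{1-|\phi_r(t)|^2\}/n\le C\min(1,t^2)/n.\tag{11}$$

Where $\phi_r(t)\ne0$, put $u=\phi_r(t)/|\phi_r(t)|$ and

$$\ell_t(x)=1-\operatorname{Re}(\bar ue^{itx})=\tfrac12|e^{itx}-u|^2.$$

As $u$ is the point of the unit circle nearest to $\phi_r(t)$, we have $|e^{itx}-u|\le2|e^{itx}-\phi_r(t)|$. Therefore

$$0\le\ell_t(x)\le2\min\{1,\ t^2(|x|+E|S_r|)^2\}.\tag{12}$$

With $\rho(t)=|\widehat\phi_r(t)|-\operatorname{Re}\{\bar u\widehat\phi_r(t)\}$, we have

$$|\phi_r|-|\widehat\phi_r|=\frac1n\sum_{j=1}^n\{\ell_t(S_{rj})-E\ell_t(S_r)\}-\rho,\qquad0\le\rho\le\min\left\{2D_r,\frac{D_r^2}{2|\phi_r|}\right\}.\tag{13}$$

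The last bound follows from $2|\widehat\phi_r||\phi_r|\le|\widehat\phi_r|^2+|\phi_r|^2$. For $t\le t_0$, use (11)–(13) and $ES_r^4\le C$. For $t>t_0$, use (11) alone. This gives

$$E\big||\widehat\phi_r(t)|-|\phi_r(t)|\big|\le C\min(1,t^2)\,n^{-1/2}.\tag{14}$$

Assumption B implies $|v_r(t)|\le|\phi_\varepsilon(t)/\phi_\varepsilon(rt)|\le C$. So $U=\big||\widehat\psi_r|-|\phi_X|^r\big|$ also satisfies the bound in (14). If $r_1=2$, integrating against $t^{-2}$ proves the claim.

Let $r=r_1\ge3$. For $0<a\le1$, $x\geq0$ and $y>0$, we have $|x^a-y^a|\le\min\{|x-y|^a,|x-y|y^{a-1}\}$. Thus

$$\big||\widehat\psi_r|^{2/r}-|\phi_X|^2\big|\le\min\{U^{2/r},\ U|\phi_X|^{2-r}\}.$$

Take $\kappa=1/(4r)$. Use the first bound on $\mathcal Z_\kappa$ and the second elsewhere. Lemma 7 and Jensen's inequality give

$$E|\widehat\Delta-\Delta|\le Cn^{-1/r}/\ln n+Cn^{-1/4-1/(2r)}.$$

The second term is of smaller order because $r>2$.

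*Upper bound in (b) when $k=r_*<\infty$.* By the definition of $\widehat\phi_X$,

$$\max_{r\le k}|\widehat\phi_X^{\,r}-\phi_X^r|\le2\max_{r\le k}|\widehat\psi_r-\phi_X^r|.$$

By (11), the right side has expectation at most $C\min(1,t)n^{-1/2}$. Take $\kappa=1/(4k)$, and apply the first bound of Lemma 8 on $\mathcal Z_\kappa$ and the second elsewhere. We obtain

$$E\int_{1/n}^\infty|\widehat\phi_X-\phi_X|\,t^{-2}dt\le Cn^{-1/(2k)}/\ln n+Cn^{-1/4-1/(4k)}\ln n .$$

The first term dominates. The corresponding integral for $\phi_{\widehat F_1}-\phi_X$ is at most twice the integral on the left, plus $1/n$. Lemma 6 with $a=1/n$ gives the result.

*Upper bound in (b) when $r_*=\infty$.* We have

$$E\sup_{|t|\le\ln n}D_r(t)\le\int_0^{\ln n}E|\widehat\phi_r'-\phi_r'|\,dt\le Cn^{-1/2}\ln n .$$

Outside an event of probability $O(n^{-1/6}\ln n)$, the fitted model therefore satisfies

$$\max_r\sup_{|t|\le\ln n}|\phi_r^*(t)-\phi_r(t)|\le3n^{-1/3}.\tag{15}$$

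The loss is always at most $C\|J\|$, so we may assume (15).

Let $M_0$ and $M_0^*$ be the true and fitted moment generating functions of $X_0$, and fix a size $r$. For $|t|\le\ln n$ we have $|\phi_\varepsilon(rt)|\ge c(\ln n)^{-\beta}$. By (1) and (15), $M_0^r-(M_0^*)^r$ is small on the imaginary axis. By Lemma 9 it is small on the real axis.

On the real axis both functions are positive, and $|x-y|^r\le|x^r-y^r|$ for positive $x,y$. So $M_0-M_0^*$ is small on the real axis, and by Lemma 9 on the imaginary axis. Consequently

$$|\phi_{\widehat F_2}(t)-\phi_X(t)|\le n^{-c}\qquad\text{for }|t|\le c\ln n.\tag{16}$$

Lemma 6 with $a=n^{-c/2}$ bounds the loss by $C\|J\|/\ln n$.

*Lower bound in (a).* Let $\varepsilon=0$. If $r_1=2$, take $X_0$ to be Bernoulli with parameter $\lambda=1/4$ or $\lambda=1/4+cn^{-1/2}$. For small $c$, even the individual data are within total variation distance $1/2$. The two values of $\Delta=2\lambda(1-\lambda)$ differ by order $n^{-1/2}$, which gives the bound.

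If $r_1\ge3$, take any $p\in\mathcal B$, $\tau=2$, an admissible $h$, and $N=2\lceil\ln n\rceil$. Compare $f_0$ with $f_\delta$, where $\delta=c_0n^{-1/(2r_1)}$. By (10), the chi-squared divergence between the samples is at most $\exp(Rc_0^{2r_1})-1$. So condition (iii) of Lemma 11 holds for small $c_0$. By (2) and the disjointness of the spectra,

$$\Delta(F_0)-\Delta(F_\delta)=\frac{\delta^2}{2\pi}\int_0^\infty|\mathcal Fh_N(t)|^2t^{-2}dt\ge c\delta^2 .$$

Lemma 11 gives $\mathcal M_n(\Delta)\ge cn^{-1/r_1}/\ln n$.

*Lower bound in (b).* Let $\varepsilon=0$, and take $p$ and $\tau$ from Lemma 10. Let $d\ge2$ be the greatest common divisor of the sizes below $r_*$, and put $\omega=e^{2\pi i/d}$. By (5) and the continuity of $\Gamma_P$, there is an admissible $h$ with $\int J(P)H\,dx\ne0$. After multiplying $h$ by a constant of modulus one, we may assume that

$$\gamma=\operatorname{Re}\left\{(1-\omega)\int J(P)H\,dx\right\}\ne0 .$$

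Put $z_s=\delta\{\omega+s(1-\omega)\}$. By (4),

$$\frac{T_J(F_\delta)-T_J(F_{\omega\delta})}{\delta}=-\int_0^1\!\!\int J(F_{z_s})\operatorname{Re}\{(1-\omega)H_N\}\,dx\,ds\ \longrightarrow\ -\gamma\tag{17}$$

as $N\to\infty$ and $\delta\downarrow0$ jointly. To justify the limit, use (8) and dominated convergence. We have $F_{z_s}\to P$ pointwise, and $J$ is continuous at $P(x)$ for all but countably many $x$.

Now take $N=2\lceil\ln n\rceil$ and $\delta=c_0n^{-1/(2r_*)}$, with $c_0$ small. By (17), the indices of $f_\delta$ and $f_{\omega\delta}$ differ by at least $|\gamma|\delta/2$.

For sizes $r<r_*$ we have $\omega^r=1$, so by (9) the totals have the same law in the two models. For the sizes $r\ge r_*$, if there are any, (10) shows that both laws of the remaining sample are within total variation distance $1/4$ of its law under $f_0$. Lemma 11 completes the proof. ■

**Proof of Theorem 2.** If $J$ is affine, $T_J$ is a linear combination of $\mu=ES_r/r$ and $\Delta$. The latter is determined by (2), because $|\phi_X|^2=|\phi_r|^{2/r}$.

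If $J$ is not affine, fix a large $N$ and a small $\delta$ in (17). The densities $f_\delta$ and $f_{\omega\delta}$ have finite means and different indices. By (9), they give the same distribution of totals at every observed size. ■

**Proof of Theorem 3.** By Lemma 7, $\phi_2\ne0$ almost everywhere. By (12), $0\le\zeta(x)\le C(1+|x|)$, so $V<\infty$. Integrating (13) gives

$$\widehat\Delta-\Delta=\frac1n\sum_{j=1}^n\{\zeta(S_{2j})-E\zeta(S_2)\}-\frac2\pi\int_0^\infty|v_2(t)|\,\rho(t)\,t^{-2}dt .$$

On $\mathcal Z_{1/8}$ we have $E\rho\le2n^{-1/2}$. Elsewhere $|\phi_2|\ge c|\phi_X|^2\ge cn^{-1/4}$, so that $E\rho\le C\min(1,t^2)n^{-3/4}$. By Lemma 7, the last integral has expectation $O(n^{-1/2}/\ln n)$. This proves the expansion.

Now fix the distribution. Almost surely, $\widehat\phi_2\to\phi_2$ pointwise and $n^{-1}\sum_j|S_{2j}|$ is bounded. The bound (12) also holds for the empirical distribution. Hence, almost surely, $\widehat\zeta(x)\le C(1+|x|)$ eventually, and $\widehat\zeta\to\zeta$ uniformly on bounded sets by dominated convergence.

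Split the observations according to whether $|S_{2j}|\le A$, apply the strong law, and let $A\to\infty$. This gives $n^{-1}\sum_j(\widehat\zeta-\zeta)^2(S_{2j})\to0$, and so $\widehat V\to V$ almost surely. The central limit theorem finishes the proof. ■

**Proof of Theorem 4.** Write $r=r_1$.

*Upper bound.* By (1), $|\phi_X(t)|^2=e^{(r-1)\theta t^2}|\phi_r(t)|^{2/r}\le e^{-\theta t^2}$. Hence

$$\big|\widehat A_\theta-|\phi_X|^2\big|\le\min\{e^{-\theta t^2},\ e^{(r-1)\theta t^2}D_r^{2/r}\}\le D_r^{2/r^2}.$$

The last step bounds the minimum by the geometric mean with weights $(r-1)/r$ and $1/r$. The expected error is thus at most $n^{-1/r^2}$ for every $t$.

For $t\le t_0$, the error is also at most $C\big||\widehat\phi_r|-|\phi_r|\big|$. The bound (14) applies, since it used only $ES_r^4\le C$. Integrating against $t^{-2}$ proves the claim for known $\theta$.

For unknown $\theta$ we have $E|\widehat\theta-\theta|\le Cn^{-1/2}$. Also $0\le\widehat A_\theta\le1$, and where $\widehat\phi_r(t)\ne0$ the function $\ln\widehat A_\theta(t)$ is Lipschitz in $\theta$ with constant $rt^2$. Therefore

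$$\int_0^\infty|\widehat A_{\widehat\theta}-\widehat A_\theta|\,t^{-2}dt\le\int_0^\infty\min\{1,rt^2|\widehat\theta-\theta|\}\,t^{-2}dt=2\{r|\widehat\theta-\theta|\}^{1/2}.$$

The expectation of the right side is $O(n^{-1/4})=O(n^{-1/r^2})$.

*Lower bound.* Take $p\in\mathcal B$, $\tau=2$, a small $\eta$, and an admissible $h$. Put

$$m=2\lceil\ln n\rceil,\qquad N=m^2,\qquad g=h_Nw_m,\qquad \theta_n=\frac{\ln n}{r^2(2-4\eta)^2}.$$

Then $|g|\le p_N$, the spectrum of $g$ lies in $[2-3\eta,2+3\eta]$, and $g\to h$ in $L^1$. Let $\varepsilon\sim N(0,\theta_n)$, and let $X_0$ have density $p_N$ or $p_N+\operatorname{Re}g$.

Fix a size $k\ge r$, and let $\varphi$ be the $N(0,k^2\theta_n)$ density. As in (9), the two densities of the total are $f$ and $f+b$, where

$$f=p_N^{*k}*\varphi,\qquad b=2^{1-k}\operatorname{Re}(g^{*k})*\varphi .$$

We need three bounds.

1. By Plancherel's theorem, $\int b^2\le C\exp\{-r^2\theta_n(2-3\eta)^2\}\le Cn^{-1-c}$.

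2. The mass of $|g|$ outside $[-3m/\eta,3m/\eta]$ is $O(n^{-2})$, and $\theta_n=O(m)$. So $\int_{|x|>Am}|b|=O(n^{-2})$ for a sufficiently large fixed $A$.

3. For $|x|\le(A+1)m$ we have $w_N(x)\ge\{1-\eta^2x^2/(6N^2)\}^N\ge c$, and so $p_N(x)\ge cm^{-2}$. Under $f$, the sum of $k\varepsilon$ and $k-1$ idiosyncratic terms lies in $[-m,m]$ with probability tending to one. Hence $f\ge cm^{-2}$ on $[-Am,Am]$.

Together they give

$$\int\big(\sqrt{f+b}-\sqrt f\big)^2\le\int_{|x|\le Am}b^2/f+\int_{|x|>Am}|b|=o(1/n).$$

The total variation distance between the samples therefore tends to zero. By (2), the two values of $\Delta$ differ by

$$\frac1{2\pi}\int_0^\infty|\mathcal Fg(t)|^2e^{-\theta_nt^2}t^{-2}dt\ge cn^{-a(\eta)},\qquad a(\eta)=\frac1{r^2}\left(\frac{2+3\eta}{2-4\eta}\right)^2 .$$

Choose $\eta$ so small that $a(\eta)<\min(a,1)$. Lemma 11 gives $\mathcal M_n(\Delta)\ge cn^{-a(\eta)}/(\ln n)^2\ge cn^{-a}$. ■

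**Proof of Theorem 5.** *Upper bound.* As before, we may assume (15). Let $M_0,M_\varepsilon,M_X,M_r$ be the true moment generating functions, and mark the fitted ones with a star.

The totals lie in $[0,2r]$. By (15) and Lemma 9, $M_r-M_r^*$ and its first two derivatives are small on the real axis. For real $\lambda$, both $M_r$ and $M_r^*$ are at least $e^{-2r|\lambda|}$, while they and their first two derivatives are at most $Ce^{2r|\lambda|}$. It follows that $d_r'$ and $d_r''$ are small on the real axis, where $d_r=\ln(M_r/M_r^*)$.

Put $a=\ln(M_0/M_0^*)$ and $b=\ln(M_\varepsilon/M_\varepsilon^*)$. Then $d_r(\lambda)=ra(\lambda)+b(r\lambda)$. If the law of $\varepsilon$ is known, $b=0$. Otherwise, for two sizes $r<s$,

$$sb''(s\lambda)-rb''(r\lambda)=d_s''(\lambda)/s-d_r''(\lambda)/r .$$

Taking suprema over $|\lambda|\le\Lambda$ gives

$$(s-r)\sup_{|\lambda|\le s\Lambda}|b''(\lambda)|\le\sup_{|\lambda|\le\Lambda}|d_s''(\lambda)/s-d_r''(\lambda)/r| .$$

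In either case $b''$ is small, and so is $a''(\lambda)=d_r''(\lambda)/r-rb''(r\lambda)$. Since $(a+b)(0)=0$ and $(a+b)'(0)=d_r'(0)/r$, the function $a+b$ is small.

Therefore $M_X-M_X^*=M_X^*(e^{a+b}-1)$ is small on the real axis. Lemma 9 gives (16), and Lemma 6 again bounds the loss by $C\|J\|/\ln n$.

*Lower bound.* If $J$ is not affine, take $p$ and $\tau$ from Lemma 10. If $J$ is affine and nonconstant, take any $p\in\mathcal B$ and $\tau=2$. Let $g$ be admissible with $\mathcal Fg(\tau)\ne0$. For $0<s<1/2$, let $q=p+s\operatorname{Re}g$, with distribution function $Q$. Then $\mathcal Fq(\tau)\ne0$.

For small $s$ we also have $\Gamma_Q(\tau)\ne0$. In the non-affine case, this holds because $Q^{-1}\to P^{-1}$ pointwise as $s\to0$. In the affine case, $\Gamma_Q$ is a nonzero multiple of $\mathcal Fq$. Fix such an $s$.

For admissible $h$, the function $h*q=(s/2)\,h*g$ is a Schwartz function. By (5) we can therefore choose $h$ so that

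$$\gamma=\operatorname{Re}\int J(Q)\,(H*q)\,dx=\frac1{2\pi}\operatorname{Re}\int\overline{\Gamma_Q}\;\mathcal Fq\;\mathcal Fh\;t^{-2}dt\ne0 .$$

Let $\varepsilon$ have density $q_N=qw_N/\int qw_N$. In both models, let $X_0=0$ with probability $1-\delta$. With probability $\delta$, draw $X_0$ from $f_1$ in the first model and from $f_{-1}$ in the second.

The two functions $\phi_0$ agree for $|t|\le\tau-2\eta$. For larger $|t|$ and any $r\ge2$, we have $r|t|>\tau+2\eta$, because $\tau>6\eta$. At such $t$, $\phi_\varepsilon(rt)=0$. By (1), the totals of every size $r\ge2$ have the same distribution in the two models.

The two distribution functions of $X$ differ by $2\delta\operatorname{Re}(H_N*q_N)$. Both tend to $Q$ as $N\to\infty$ and $\delta\downarrow0$, while $H_N*q_N\to H*q$ in $L^1$. The argument for (17) shows that the difference between the indices, divided by $\delta$, tends to $-2\gamma$.

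Fix a small $\delta$ and take $N=2\lceil\ln n\rceil$. Lemma 11 gives $\mathcal M_n(T_J)\ge c/\ln n$. ■
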